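# Global Krylov Method for Nonconvex Quadratic Programming over a Fixed Number of Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of an indefinite quadratic in $N$ variables, with normalized data, over the intersection of the unit ball with a product of $m$ second-order cones. We give a randomized two-phase method and analyze it in exact arithmetic. The first phase builds one Krylov subspace that serves all values of the Lagrange multipliers, and the second solves the problem in that subspace. For fixed $m$ the method finds a feasible point within $\epsilon$ of the global minimum using $\epsilon^{-m/2}\,\mathrm{polylog}(N/\epsilon)$ Hessian-vector products. For fixed $m$ and $\epsilon$ its running time is nearly linear. No exact relaxation, constraint qualification, or spectral gap is assumed. The same bounds hold for any feasible problem with $m$ normalized quadratic constraints, one of them the unit ball, if the others may be violated by $\epsilon$. Conversely, for each $m\ge2$ and in dimension polynomial in $1/\epsilon$, every randomized method based on such products needs $\Omega(\epsilon^{-m/4})$ of them for the conic problem.

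**Keywords: Nonconvex Quadratic Program, Second-Order Cone, Krylov Subspace, Oracle Complexity.**

**AMS-MSC2010: 90C20, 90C26, 90C60, 65F10**

## 1 Introduction

Two kinds of algorithms minimize a nonconvex quadratic globally under a few quadratic constraints. With one constraint, Krylov and eigenvalue methods need only products with the Hessian, and about $\epsilon^{-1/2}$ products give accuracy $\epsilon$ [7, 11, 13, 15, 23]. Their analysis rests on the exactness of the Lagrangian relaxation, which can fail with two constraints. With any fixed number of constraints, algebraic methods run in polynomial time [4, 5, 12]. They need the matrix entries, however, and the degree of the polynomial grows with the number of constraints. For the Celis–Dennis–Tapia (CDT) problem, which has two constraints, the method of [21] takes about $N^6$ operations in dimension $N$. Stronger convex relaxations are still being developed [6]. To our knowledge, no global method for two or more constraints runs in nearly linear time without special structure such as an exact relaxation.

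Goldberg and Leyffer [10] proposed an active-set method for convex quadratic programming over a product of second-order cones; see also [16] for linear objectives with linear constraints. They sought cheap iterations and efficient restarts within branch-and-bound, and they left the nonconvex case for future work. Here we treat that case, with a global guarantee, when the cones are few but of arbitrary dimension.

We keep their notation. For $w\in\mathbb R^n$ write $w=(\bar w,w_n)$, call $w_n$ the *height* of $w$, and let $\mathcal Q_n=\{w:\|\bar w\|\le w_n\}$. Matrix norms are spectral unless marked otherwise. A vector $z\in\mathbb R^N$ is split into blocks $z[\ell]\in\mathbb R^{n_\ell}$, and $\mathcal Q=\mathcal Q_{n_1}\times\dots\times\mathcal Q_{n_m}$. The problem is

$$\min\ q(z)\equiv g^Tz+\tfrac12z^TGz\qquad\text{subject to}\quad z\in\mathcal Q, \tag{1}$$

where $G$ is now any symmetric matrix. Since (1) may be unbounded, we measure accuracy on

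$$\min\ q(z)\quad\text{subject to}\quad z\in\mathcal Q,\ \ \|z\|\le1,\qquad\text{where }\|G\|\le1,\ \|g\|\le1. \tag{2}$$

If (1) has a minimizer within a known radius, scaling reduces it to (2). With $g=0$, the value of (2) is zero exactly when $G$ is copositive on $\mathcal Q$.

**Solving Nonconvex Problems by Active Sets.** With $m$ bounds one can enumerate the $2^m$ active sets and solve a linear system for each. With cones, the active set can leave most of the work undone.

**Example 1.** *Let $D$ be diagonal with $n$ positive entries. For $(x,t),(y,s)\in\mathcal Q_{n+1}$ put*

$$\varphi_D(x,t,y,s)=(st-x^Ty)+\|x-Dy\|^2 .$$

*Both terms are nonnegative. If $s=1$ and $t>0$, the first vanishes exactly when $\|y\|=1$ and $x=ty$. The second then vanishes exactly when $Dy=ty$. If the entries of $D$ are distinct, $\varphi_D+(s-1)^2$ therefore has $2n$ isolated global minimizers with the same active set.*

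**Outline of Algorithm.** Projection onto $\mathcal Q_n$ multiplies $\bar w$ by a scalar. Hence $d$ projected-gradient steps produce a combination of about $m^d$ fixed vectors. If the $m$ scalars are frozen from step to step, the iterates become polynomials in $m$ variables, and only $\binom{d+m}{m}$ vectors are needed for each starting vector. We prove that this smaller space contains a nearly optimal point when $d$ is about $\epsilon^{-1/2}$.

A sketch of the two-phase method

```
Collect the cone axes, the blocks of g, and a few random vectors.
Generate the span of all d-step iterations with frozen scalars.
Solve the problem globally in this subspace.
Project the result onto the feasible set.
```

We count exact arithmetic operations, comparisons, square roots, and Gaussian samples. For an accuracy $\epsilon$ and a failure probability $\beta$, both in $(0,1/2]$, put

$$K=\Big(C\,\epsilon^{-1/2}\log^{3/2}\frac{N}{\beta\epsilon}\Big)^{m}, \tag{3}$$

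where $C$ is a large absolute constant. Theorem 2 solves (2) with $K$ products with $G$ and $O(NK^2)+K^{O(m)}$ other operations. The subspace stays valid under arbitrary further restrictions on the heights, so it can be reused throughout a search tree that branches on them.

For fixed $m\ge2$ and sufficiently large $N$, Theorem 3 shows that $\Omega(\epsilon^{-m/4})$ products are necessary. Thus the exponent in (3) is correct to within a factor of two. For convex objectives, in contrast, accelerated gradient projection needs $O(\epsilon^{-1/2})$ products for every $m$.

**Beyond Second-Order Cones.** The underlying result, Theorem 1, concerns any $m$ quadratic forms. It says that their joint range on the unit sphere, which may be nonconvex, is reproduced to within $\epsilon$ on a Krylov subspace. In particular, a normalized CDT problem can be solved, with objective error and constraint violation at most $\epsilon$, using $\epsilon^{-1}\mathrm{polylog}(N/\epsilon)$ products (Corollary 1).

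Several ingredients are known. The subspace is the multiparameter moment-matching space of model reduction [8]. Its random start and the gap-free Chebyshev estimates follow [7, 17]. That a Lagrangian Hessian has few negative eigenvalues when there are few constraints is classical [24], and the same index governs the topology of intersections of quadrics [2]. The new step is a logarithmic penalty that turns this index bound into a global approximation theorem.

**Outline.** Section 2 treats general quadratic maps and the reduced problem. Section 3 states and analyzes the method for cones. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Multiparameter Krylov Method for Quadratic Maps

Let $A_1,\dots,A_m$ be $N\times N$ matrices with linear span $\mathcal S$. Let $\mathcal F\subseteq\mathbb R^N$ be a subspace, which will hold the linear terms, and let $B$ be an $N\times r$ matrix with

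$$r=\dim\mathcal F+m+2 .$$

Define

$$\mathcal K_d(A)=\operatorname{span}\{A^jb:\ 0\le j\le d,\ b\in\mathcal F+\operatorname{range}B\},\qquad \mathcal K_d=\sum_{A\in\mathcal S}\mathcal K_d(A).$$

### 2.1 Generating the Subspace

In Algorithm 1 the columns of $X_0$ are those of $B$ together with a basis of $\mathcal F$. The index $\alpha$ ranges over $\mathbb Z_+^m$, and $|\alpha|=\sum_\ell\alpha_\ell$.

**Algorithm 1** multi-Krylov$(A_1,\dots,A_m,X_0,d)$

1. For $j=1,\dots,d$ and each $\alpha$ with $|\alpha|=j$, set $X_\alpha\leftarrow\sum_{\ell:\,\alpha_\ell>0}A_\ell X_{\alpha-e_\ell}$.
2. Output the span of the columns of all $X_\alpha$ with $|\alpha|\le d$.

**Lemma 1.** *Algorithm 1 outputs $\mathcal K_d$. In particular, $\dim\mathcal K_d\le(\dim\mathcal F+r)\binom{d+m}{m}$.*

*Proof.* Induction on $j$ gives $(\sum_\ell\omega_\ell A_\ell)^jX_0=\sum_{|\alpha|=j}\omega^\alpha X_\alpha$. The values of a vector polynomial span the same space as its coefficients. $\square$

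### 2.2 Approximating the Joint Range

From now on the $A_\ell$ are symmetric. The next lemma concerns a stationary point of a problem that penalizes the distance to $\mathcal K_d$. It bounds this distance when the Lagrangian Hessian has few negative directions.

**Lemma 2.** *Let $0<\delta\le1/6$ and $r\le N$. Let $A\in\mathcal S$ have norm at most one and eigenvalues $\lambda_1\le\dots\le\lambda_N$, and let the columns of $U$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Suppose that $Y=B(U^TB)^{-1}$ exists, that $\|Y\|\le\Lambda$, and that*

$$d\ge2d_0,\qquad d_0=\lceil\delta^{-1/2}\log(26\Lambda/\delta^3)\rceil .$$

*Let $x$ be a unit vector and $e$ its component orthogonal to $\mathcal K_d$. Suppose that for some $\sigma>0$, some $\mu\in\mathbb R$, and some symmetric $\tilde A$ with $\|\tilde A-A\|\le\delta$,*

*(a) the vector $f=(\tilde A+\mu I)x+\sigma e$ lies in $\mathcal F$, and*

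*(b) $\tilde A+\mu I$ is not negative definite on any $r$-dimensional subspace of $\mathcal K_d$.*

*Then $\|e\|^2\le9\delta/\sigma+\delta^2$.*

*Proof.* Since $U^TY=I$, we have $\Lambda\ge1$. Put $\eta=\delta^3/(13\Lambda)$. For $\gamma\ge\delta$ let

$$\pi_\gamma(\lambda)=\mathsf T(1+\gamma-\lambda)/\mathsf T(1+\gamma),$$

where $\mathsf T$ is the Chebyshev polynomial of degree $d_0$. Because $\mathsf T(1+\gamma)\ge\frac12\exp(d_0\sqrt\delta)\ge1/\eta$, we have

$$\pi_\gamma(0)=1,\qquad \pi_\gamma\ge1\ \text{ on }(-\infty,0],\qquad|\pi_\gamma|\le\eta\ \text{ on }[\gamma,\gamma+2].$$

*Step 1: the shift.* For $c\in\mathbb R^r$ let $v=\pi_\delta(A-\lambda_rI)Yc$. Then $\|v\|\ge\|U^Tv\|\ge\|c\|$, so these vectors form an $r$-dimensional subspace of $\mathcal K_d$. The component of $v$ on eigenvalues above $\lambda_r+\delta$ has norm at most $\eta\Lambda\|c\|$. Hence

$$v^TAv\le(\lambda_r+\delta+2\eta^2\Lambda^2)\|v\|^2\le(\lambda_r+2\delta)\|v\|^2,$$

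and (b) gives $\lambda_r+\mu\ge-3\delta$.

Let $H=A+(\mu+5\delta)I$, whose $r$th eigenvalue is at least $2\delta$. Let $\Pi$ be the spectral projector of $H$ for $[\delta,\infty)$. Let $R$ be the inverse of $H$ on $\operatorname{range}\Pi$, extended by zero. Then $RH=\Pi$ and $0\preceq R\preceq I/\delta$. The eigenvalues of $A$ on $\ker\Pi$ are below $\lambda_r-\delta$, so $\ker\Pi\subseteq\operatorname{range}U$.

*Step 2: the low eigenvectors.* Let $u\in\ker\Pi$ and $\chi(\lambda)=\pi_\delta(\lambda-\lambda_r+\delta)$. There is $u'\in\ker\Pi$ with $\chi(A)u'=u$ and $\|u'\|\le\|u\|$. We have $YU^Tu'=u'+w$ with $U^Tw=0$ and $\|w\|\le\Lambda\|u\|$. Since $|\chi|\le\eta$ on $[\lambda_r,\lambda_r+2]$, the vector $\tilde u=\chi(A)YU^Tu'$ satisfies

$$\tilde u\in\mathcal K_{d_0}(A),\qquad\tilde u-u\in\operatorname{range}\Pi,\qquad\|\tilde u-u\|\le\eta\Lambda\|u\|. \tag{4}$$

*Step 3: the linear term.* Apply (4) to $u=(I-\Pi)f$ and put $\tilde f=f-\tilde u$. Then $\tilde f\in\mathcal K_{d_0}(A)\cap\operatorname{range}\Pi$ and $\|\tilde f-\Pi f\|\le\eta\Lambda\|f\|$.

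Let $\gamma\ge\delta$ be the least eigenvalue of $H$ on $\operatorname{range}\Pi$. The function $(1-\pi_\gamma(\lambda))/\lambda$ is a polynomial, so $R(I-\pi_\gamma(H))\tilde f\in\mathcal K_{2d_0}(A)$. This vector is within $3\eta\Lambda\|f\|/\gamma$ of $Rf$.

Condition (a) can be written as

$$Hx=f-\sigma e+h,\qquad h=(A-\tilde A+5\delta I)x,\qquad\|h\|\le6\delta. \tag{5}$$

Projecting (5) onto $\mathcal F$ gives $\|f\|\le\|H\|+6\delta\le\gamma+3$. Therefore $Rf$ is within $12\eta\Lambda/\delta$ of $\mathcal K_d$.

*Step 4: conclusion.* Multiplying (5) by $e^TR$ gives

$$\|e\|^2+\sigma e^TRe=e^T(I-\Pi)x+e^TRf+e^TRh .$$

Recall that $e\perp\mathcal K_d$ and $\|e\|\le1$. By Steps 2 and 3, the first two terms on the right sum to at most $13\eta\Lambda/\delta=\delta^2$. The third is at most $\sigma e^TRe+h^TRh/(4\sigma)$, and $h^TRh\le36\delta$. $\square$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $A_1,\dots,A_m$ be symmetric, and let the $r$ columns of $B$ be independent $N(0,\Sigma)$ vectors with $I/2\preceq\Sigma\preceq2I$. Let $\epsilon,\beta\in(0,1/2]$ and*

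$$d\ge C_0\sqrt{\frac{\log(1/\epsilon)}{\epsilon}}\,\Big(\log\frac N\beta+m\log\frac1\epsilon\Big). \tag{6}$$

*Then, with probability at least $1-\beta$, for every $x^0\in\mathbb R^N$ there is $x'\in\mathcal K_d$ such that*

$$x'-x^0\perp\mathcal F,\qquad\|x'\|=\|x^0\|,\qquad|x'^TAx'-(x^0)^TAx^0|\le\epsilon\|A\|\|x^0\|^2\quad\text{for all }A\in\mathcal S .$$

*Proof.* If $N\le r$, the columns of $B$ span $\mathbb R^N$ almost surely. So let $N>r$. Take $\delta=\epsilon/(C_1\log(1/\epsilon))$, with an absolute constant $C_1$ so large that

$$10\delta+18\delta\log(1+\delta^{-2})\le\epsilon. \tag{7}$$

*Step 1: the random start.* Let $\Omega=\{A\in\mathcal S:\|A\|\le1\}$, and fix a $\delta$-net of $\Omega$ with at most $(3/\delta)^m$ points. For each net point, $U^TB=(U^T\Sigma U)^{1/2}\Gamma$ with $\Gamma$ a standard Gaussian $r\times r$ matrix.

The norm of a row of $\Gamma^{-1}$ is the reciprocal of the distance from one column of $\Gamma$ to the span of the others. That distance is distributed as $|N(0,1)|$. Hence $\|\Gamma^{-1}\|\le r^{3/2}/\beta'$ except with probability $\beta'$, and we take $\beta'=\frac\beta2(\delta/3)^m$. By Markov's inequality, $\|B\|^2\le4Nr/\beta$ except with probability $\beta/2$.

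Thus, with probability at least $1-\beta$, every net point has $\|Y\|\le\Lambda=6(N/\beta)^3(3/\delta)^m$. For large $C_0$, condition (6) gives $d\ge2d_0$. The rest of the proof is deterministic.

*Step 2: a penalized problem.* We may assume that $\|x^0\|=1$ and $x^0\notin\mathcal F$. Let $E(x)$ be the orthogonal projection of $xx^T-x^0(x^0)^T$ onto $\mathcal S$ in the trace inner product, and let $\rho_0(E)=\max_{A\in\Omega}\langle A,E\rangle$. The error to be bounded is $\rho_0(E(x'))$.

Mollifying $\rho_0$ gives a smooth function $\rho$ on $\mathcal S$ with $|\rho-\rho_0|\le\delta$ and $\nabla\rho\in\Omega$ everywhere. Let $P$ be the orthogonal projector onto $\mathcal K_d^\perp$, and let $x$ minimize

$$\Phi(x)=\rho(E(x))+18\delta\log(\|Px\|^2+\delta^2)\qquad\text{subject to}\quad x-x^0\perp\mathcal F,\ \ \|x\|^2=1 .$$

The feasible set is compact. Its constraint gradients are independent because $x\notin\mathcal F$. Put

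$$e=Px,\qquad\tilde A=\nabla\rho(E(x))\in\Omega,\qquad\sigma=18\delta/(\|e\|^2+\delta^2).$$

The first-order condition is (a) of Lemma 2, with $\mu$ the multiplier of the norm constraint.

Now let $v\in\mathcal K_d$ be orthogonal to $\mathcal F$, to $x$, and to $A_1x,\dots,A_mx$. The logarithmic term is constant along $v$, and the derivative of $E$ along $v$ vanishes. So $\Phi(x+tv)=\Phi(x)+t^2v^T\tilde Av+o(t^2)$, and the second-order necessary condition gives $v^T(\tilde A+\mu I)v\ge0$. We imposed at most $r-1$ linear conditions on $v\in\mathcal K_d$, so (b) holds.

Apply Lemma 2 at a net point within $\delta$ of $\tilde A$. It gives $\|e\|^2\le\frac12(\|e\|^2+\delta^2)+\delta^2$, whence $\|e\|\le2\delta$. Moreover, $\Phi(x)\le\Phi(x^0)$ gives

$$\rho_0(E(x))\le2\delta+18\delta\log(1+\delta^{-2}).$$

*Step 3: moving into the subspace.* Write $x=x_{\mathcal F}+y+e$ with $x_{\mathcal F}\in\mathcal F$ and $y\in\mathcal K_d\cap\mathcal F^\perp$. The latter space is nonzero because $B$ has rank $r>\dim\mathcal F$. Choose $y'$ in it with $\|y'\|=\|y+e\|$, in the direction of $y$ if $y\ne0$.

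Then $x'=x_{\mathcal F}+y'$ is a unit vector in $\mathcal K_d$ with $x'-x^0\perp\mathcal F$ and $\|x'-x\|\le2\|e\|\le4\delta$. Passing from $x$ to $x'$ changes $x^TAx$ by at most $8\delta$ for $A\in\Omega$. Now (7) completes the proof. $\square$

### 2.3 Phase II: The Reduced Problem

We use the following consequence of the main theorem of Grigoriev and Pasechnik [12]: whether $k$ quadratic equations in $n\ge2$ real unknowns have a common solution can be decided with $n^{O(k)}$ arithmetic operations and comparisons. Squared slack variables extend this to $k$ weak inequalities, at cost $(n+k)^{O(k)}$.

**Lemma 3.** *Let $f_0,\dots,f_k$ be quadratics on $\mathbb R^n$ with $\|\nabla^2f_i\|\le2$, $\|\nabla f_i(0)\|\le1$, and $f_0(0)=0$. Suppose that the problem $\min\{f_0(x):f_1(x),\dots,f_k(x)\le0,\ \|x\|\le1\}$ is feasible, with value $f^*$. For $\eta\in(0,1)$, one can find with $(n+k+2)^{O(k+2)}/\eta$ operations a point $x$ such that*

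$$f_0(x)\le f^*+2\eta,\qquad f_i(x)\le\eta\ \ (i\ge1),\qquad\|x\|^2\le1+\eta .$$

*Proof.* Since $|f^*|\le2$, we can find with $O(1/\eta)$ tests the least multiple $c$ of $\eta$ for which the system $f_0\le c$, $f_i\le0$, $\|x\|^2\le1$ is solvable. All these functions are $5$-Lipschitz on the ball of radius two.

Next fix the coordinates one at a time on a grid of mesh $\eta/(5n)$. Maintain the property that, after $j$ coordinates are fixed, the system relaxed by $j\eta/n$ is solvable. Rounding a current solution shows that some grid value of the next coordinate preserves this property, and $O(n/\eta)$ tests find one. $\square$

**Corollary 1.** *Let $f_0,\dots,f_{m-1}$ be quadratics on $\mathbb R^N$ whose Hessians and linear terms have norm at most one. Suppose that $\min\{f_0(x):f_1(x),\dots,f_{m-1}(x)\le0,\ \|x\|\le1\}$ is feasible, with value $f^*$. Using $K$ Hessian-vector products and $O(NK^2)+K^{O(m)}$ other operations, one can find with probability at least $1-\beta$ a point $x$ with*

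$$\|x\|\le1,\qquad f_0(x)\le f^*+\epsilon,\qquad f_i(x)\le\epsilon\ \ (i\ge1).$$

*Proof.* Assume $f_0(0)=0$. Apply Theorem 1 with accuracy $\epsilon/2$ to the $m$ Hessians, with $\mathcal F$ spanned by the linear terms and $\Sigma=I$. The unit ball of $\mathcal K_d$ then contains a point with $f_0\le f^*+\epsilon/2$ and $f_i\le\epsilon/2$.

Apply Lemma 3 in orthonormal coordinates on $\mathcal K_d$, with constraints $f_i-\epsilon/2\le0$ and $\eta=\epsilon/20$, and scale the result into the ball. The counts follow from Lemma 1 and $\binom{d+m}m\le(3(d+m)/m)^m$. Factors polynomial in $m$ are absorbed into $C^m$. $\square$

## 3 The Two-Phase Algorithm

Applying Corollary 1 to the squared cone constraints would lose accuracy near the vertices. We instead apply Theorem 1 to the block norms of a gradient step and recover a feasible point by projection. The majorization behind this step is the one used in difference-of-convex algorithms [20].

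The algorithm accepts optional vectors $a_1,\dots,a_p$, such as the normals of linear constraints to be imposed later. Let $\mathcal F$ be spanned by the $m$ cone axes and by the blocks of $g,a_1,\dots,a_p$, each padded with zeros. Thus $\dim\mathcal F\le m(p+2)$.

Let $P_{\mathcal F}$ be the orthogonal projector onto $\mathcal F$. Let $\Pi_\ell$ project onto the vectors that are supported on block $\ell$ and orthogonal to $\mathcal F$. Then $P_{\mathcal F}+\sum_\ell\Pi_\ell=I$. Finally, put

$$M=I-G/2,\qquad\text{so that}\quad I/2\preceq M\preceq3I/2 .$$

**Algorithm 2** TwoPhaseKrylov$(G,g,a_1,\dots,a_p,\epsilon,\beta)$

1. Draw a standard Gaussian $N\times r$ matrix $B$. Form $X_0$ from $B$ and a basis of $\mathcal F$.
2. Let $d$ be the least integer satisfying (6) with $\epsilon/9$ in place of $\epsilon$.
3. Set $\mathcal Y\leftarrow$ multi-Krylov$(\Pi_1M,\dots,\Pi_mM,X_0,d)$.
4. Set $\mathcal V\leftarrow\mathcal F+\sum_\ell\Pi_\ell M\mathcal Y$. Compute an orthonormal basis of $\mathcal V$ and the restriction of $q$ to $\mathcal V$.
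5. Solve (2) on $\mathcal V$ by Lemma 3 with $\eta=\epsilon^2/(400m)$.
6. Project the result onto $\mathcal Q$, scale it into the unit ball, and output it.

**Theorem 2.** *Let $G$ be symmetric with $\|G\|\le1$, let $\|g\|\le1$, and let $\epsilon,\beta\in(0,1/2]$.*

*(i) The dimension of $\mathcal V$ and the number of products with $G$ are at most $(p+1)K$.*

*(ii) With probability at least $1-\beta$, for every $z\in\mathcal Q$ there is $z'\in\mathcal Q\cap\mathcal V$ with the same $m$ heights as $z$ and with*

$$a_i^Tz'=a_i^Tz\ \ (1\le i\le p),\qquad\|z'\|\le\|z\|,\qquad q(z')\le q(z)+\tfrac\epsilon4\|z\|^2 .$$

*(iii) On the event in (ii), the output is feasible for (2), and its value is within $\epsilon$ of the global minimum. For $p=0$ the algorithm uses $O(NK^2)+K^{O(m)}$ operations besides the products.*

*Proof.* (i) Step 3 needs one product for each column of each $X_\alpha$, since $MX_\alpha$ serves all $\ell$. Each such column contributes at most $m$ generators of $\mathcal V$, and Step 4 needs one more product per basis vector. The bound follows as in Corollary 1.

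(ii) Apply Theorem 1 with accuracy $\epsilon/9$ to the matrices $A_\ell=M^{1/2}\Pi_\ell M^{1/2}$, the subspace $M^{1/2}\mathcal F$, and the start $M^{1/2}B$. Since $A_\ell M^{1/2}=M^{1/2}\Pi_\ell M$, the Krylov space is $M^{1/2}\mathcal Y$.

Given $z\in\mathcal Q$, take $x^0=M^{1/2}z$. We obtain $y\in\mathcal Y$ with

$$P_{\mathcal F}My=P_{\mathcal F}Mz,\qquad y^TMy=z^TMz,\qquad\sum_\ell\Big|\|\Pi_\ell My\|^2-\|\Pi_\ell Mz\|^2\Big|\le\tfrac\epsilon4\|z\|^2. \tag{8}$$

The last bound uses $\|\sum_\ell\pm A_\ell\|\le3/2$ and $\|x^0\|^2\le\frac32\|z\|^2$.

Let $\rho_\ell=\|\Pi_\ell z\|$. The minimum of $\|v\|^2-2v^Tw$ over $\|v\|\le\rho_\ell$ is attained at a multiple of $w$. It equals $-\psi_\ell(\|w\|^2)$, where

$$\psi_\ell(a)=\begin{cases}a&a\le\rho_\ell^2,\\2\rho_\ell\sqrt a-\rho_\ell^2&a>\rho_\ell^2.\end{cases}$$

The function $\psi_\ell$ is $1$-Lipschitz, however small $\rho_\ell$ is.

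Let $v_\ell$ be the minimizer for $w=\Pi_\ell My$, and set $z'=P_{\mathcal F}z+\sum_\ell v_\ell\in\mathcal V$. Since $P_{\mathcal F}z'=P_{\mathcal F}z$, the heights and the values $g^Tz$ and $a_i^Tz$ are unchanged. No block norm increases, so $z'\in\mathcal Q$ and $\|z'\|\le\|z\|$.

Define

$$\Psi(z,y)=\tfrac12z^TGz+(z-y)^TM(z-y)=\|z\|^2-2z^TMy+y^TMy,$$

and let $c=\|P_{\mathcal F}z\|^2-2z^TP_{\mathcal F}Mz+z^TMz$. The two equalities in (8) and the definition of $\psi_\ell$ give

$$\tfrac12z'^TGz'\le\Psi(z',y)=c-\sum_\ell\psi_\ell(\|\Pi_\ell My\|^2),$$

$$\tfrac12z^TGz=\Psi(z,z)\ge c-\sum_\ell\psi_\ell(\|\Pi_\ell Mz\|^2).$$

Subtracting and using the inequality in (8) proves (ii).

(iii) By (ii), restricting (2) to $\mathcal V$ raises its value by at most $\epsilon/4$. In Step 5 each cone is written as $\|\bar w\|^2-w_n^2\le0$ and $-w_n\le0$. A block that violates these by at most $\eta$ is within $3\sqrt\eta$ of its cone.

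Step 6 therefore moves the point by at most $4\sqrt{m\eta}=\epsilon/5$. Since $q$ is $3$-Lipschitz on the ball of radius two, the total error is at most $\epsilon/4+2\eta+3\epsilon/5\le\epsilon$. For $p=0$, Steps 3 and 4 cost $O(NK^2)$ operations besides the products, and Step 5 costs $K^{O(m)}$. $\square$

For fixed $m$, $\epsilon$, and $\beta$, the total time is thus $(N+\mathrm{nnz}(G))\,\mathrm{polylog}\,N$. Part (ii) holds for all $z$ at once. Bounds or integrality conditions on the heights and on the $a_i^Tz$ can therefore be added without any further product with $G$.

## 4 Lower Bounds

We now show that the exponent of $1/\epsilon$ must grow linearly with the number of cones. In this section $m\ge2$ is fixed, and implied constants may depend on $m$.

### 4.1 The Number of Products

**Theorem 3.** *Fix $m\ge2$. There is $c_m>0$ such that the following holds for all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-5m}$. Let $\mathcal Q=(\mathcal Q_{n+1})^m$ and $g=0$. Suppose that a randomized algorithm sees $G$ only through products with vectors. Suppose also that, for every symmetric $G$ with $\|G\|\le1$, it returns the value of (2) to within $\epsilon$ with probability at least $2/3$. Then it makes at least $c_m\epsilon^{-m/4}$ products in the worst case.*

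The same order of products is needed to find an $\epsilon$-optimal feasible point, since one more product evaluates $q$ there.

As in the eigenvector lower bound of [22], we hide a weak spike in a Gaussian matrix. Here the spike carries an unknown direction $\theta$, and an algorithm can amplify only a few directions at a time. Let $k=m-1$ and $\delta=(18000\sqrt m\,\epsilon)^{1/2}$. Choose a set $\Theta\subset(0,\infty)^k$ with

$$\|\theta\|^2=1+\delta,\qquad\theta^T\theta'\le1\ \ \text{for distinct }\theta,\theta'\in\Theta,\qquad|\Theta|\asymp\delta^{-(k-1)/2}. \tag{9}$$

A maximal $\sqrt{2\delta}$-separated subset of the positive part of the sphere has these properties. Put

$$T=\lfloor|\Theta|/(8\delta)\rfloor\asymp\epsilon^{-m/4}.$$

Then $n\ge T^{18}$ for small $\epsilon$. All $o(1)$ terms below refer to $\epsilon\to0$ and are uniform in $\theta$ and $n$.

Write the blocks of $z$ as $(y,s)$ and $(x_\ell,t_\ell)$ for $\ell\le k$. For $n\times n$ matrices $W_1,\dots,W_k$ define

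$$q_W(z)=\tfrac12s^2+\tfrac12\sum_\ell t_\ell^2+s\sum_\ell t_\ell-\sum_\ell x_\ell^TW_\ell\,y,\qquad G=\frac{\nabla^2q_W}{4\sqrt m}.$$

Under the law $\mathbb P_0$, all entries of the $W_\ell$ are independent $N(0,1/n)$. Under $\mathbb P_\theta$ we add $\sqrt{\theta_\ell}\,v_\ell u^T/n$ to $W_\ell$, where $w=(u,v_1,\dots,v_k)$ is an independent standard Gaussian vector in $\mathbb R^{mn}$.

**Lemma 4.** *With probability $1-o(1)$ we have $\|G\|\le1$, and the value of (2) is at least $-\epsilon/4$ under $\mathbb P_0$ and at most $-3\epsilon$ under $\mathbb P_\theta$.*

The proof is in Appendix A. The next lemma limits the number of amplified directions. Its proof adapts the energy argument used for the overhang problem [18] and for controlled diffusions [9].

**Lemma 5.** *Let $L_1,\dots,L_k$ be strictly lower triangular $T\times T$ matrices with $\|(L_1\ \cdots\ L_k)\|\le1$, and let $L(\theta)=\sum_\ell\theta_\ell L_\ell$. At most $2\delta T$ points $\theta\in\Theta$ satisfy $\|(I-L(\theta))^{-1}\|>8T$.*

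*Proof.* Let $\theta^1,\dots,\theta^\nu$ be these points. Choose unit vectors $c^i$ with $\|(I-L(\theta^i))c^i\|\le1/(8T)$. Let $F=(c^1\ \cdots\ c^\nu)$ and $D_\ell=\operatorname{diag}(\theta^1_\ell,\dots,\theta^\nu_\ell)$. Then

$$F-E=\sum_\ell L_\ell FD_\ell$$

for a matrix $E$ with $\|F\|\|E\|\le\nu/(8T)$.

Let $\gamma_1,\dots,\gamma_T\in\mathbb R^\nu$ be the rows of $F$, so that $\sum_j\|\gamma_j\|^2=\nu$. Apply both sides of the identity to $\gamma_j$ and keep the first $j$ coordinates. Strict triangularity and the norm bound on the $L_\ell$ give

$$\sum_{i\le j}(\gamma_i^T\gamma_j)^2-\frac{\nu}{4T}\|\gamma_j\|^2\le\sum_{i<j}\sum_\ell(\gamma_i^TD_\ell\gamma_j)^2 .$$

Sum over $j$ and double. With $S=F^TF$ we obtain

$$\|S\|_{\mathrm F}^2+\sum_j\|\gamma_j\|^4-\frac{\nu^2}{2T}\le\sum_\ell\|FD_\ell F^T\|_{\mathrm F}^2=\sum_{i,i'}S_{ii'}^2\,(\theta^i)^T\theta^{i'}\le\|S\|_{\mathrm F}^2+\delta\nu,$$

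where the last step uses (9) and $S_{ii}=1$. Since $\sum_j\|\gamma_j\|^4\ge\nu^2/T$, it follows that $\nu\le2\delta T$. $\square$

*Proof of Theorem 3.* Suppose that the algorithm makes at most $T$ products, and let $\mathcal A$ be the event that its estimate exceeds $-3\epsilon/2$. By Lemma 4, $\mathbb P_0(\mathcal A)\ge2/3-o(1)$ and $\mathbb P_\theta(\mathcal A)\le1/3+o(1)$. We obtain a contradiction by proving

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb P_\theta(\mathcal A)\ge\mathbb P_0(\mathcal A)-\frac14-o(1). \tag{10}$$

Our estimates are uniform over algorithms, so we may fix the random seed.

*Step 1: the transcript.* We may assume that in round $j\le T$ the algorithm picks unit vectors $y_j$ and $x_{j\ell}$ and learns $W_\ell y_j$ and $W_\ell^Tx_{j\ell}$ for all $\ell$. After orthogonalization, each family $(y_j)_j$ and $(x_{j\ell})_j$ is orthonormal.

Let $P_{j\ell}$ project onto $\{x_{i\ell}:i<j\}^\perp$ and $P_j'$ onto $\{y_i:i\le j\}^\perp$. The new information in round $j$ is

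$$\xi_{j\ell}=P_{j\ell}W_\ell y_j,\qquad\text{followed by}\qquad\zeta_{j\ell}=P_j'W_\ell^Tx_{j\ell}. \tag{11}$$

These vectors read mutually orthogonal parts of the $W_\ell$. Given $w$ and all earlier observations, they are therefore Gaussian with covariances $P_{j\ell}/n$ and $P'_j/n$.

Put $c_j=u^Ty_j$ and $a_{j\ell}=v_\ell^Tx_{j\ell}$. The likelihood ratio of the transcript is $d\mathbb P_\theta/d\mathbb P_0=\mathbb E_w\exp\Delta(w)$, where

$$\Delta(w)=\sum_{j,\ell}\Big[\sqrt{\theta_\ell}\,\big(c_jv_\ell^T\xi_{j\ell}+a_{j\ell}u^T\zeta_{j\ell}\big)-\frac{\theta_\ell}{2n}\big(c_j^2\|P_{j\ell}v_\ell\|^2+a_{j\ell}^2\|P_j'u\|^2\big)\Big].$$

*Step 2: orthonormalizing the answers.* Let $\hat\xi_{j\ell}$ be the normalized component of $\xi_{j\ell}$ orthogonal to all $x_{i\ell}$ and $\xi_{i\ell}$ with $i<j$. Let $\hat\zeta_{j\ell}$ be the normalized component of $\zeta_{j\ell}$ orthogonal to $y_1,\dots,y_j$ and to all lexicographically earlier $\zeta$'s.

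Each orthogonalization removes $O(T)$ directions that are fixed by the past. Under $\mathbb P_0$, it thus changes the vector by $O(T/n)$ in mean square. Call a transcript *regular* if none of the $2kT$ vectors moves by more than $n^{-1/3}$. By Markov's inequality, a transcript is regular with $\mathbb P_0$-probability $1-o(1)$.

Let $Y$, $X_\ell$, $\Xi_\ell$, $Z_\ell$ be the $n\times T$ matrices with columns $y_j$, $x_{j\ell}$, $\hat\xi_{j\ell}$, $\hat\zeta_{j\ell}$, and put

$$L_\ell=(Y^TZ_\ell)(X_\ell^T\Xi_\ell).$$

The first factor is strictly lower triangular and the second is lower triangular. The matrices $Y$, $X_\ell$, $\Xi_\ell$, and $(Z_1\ \cdots\ Z_k)$ have orthonormal columns. Hence Lemma 5 applies, and at least three quarters of the points of $\Theta$ satisfy

$$\|(I-L(\theta))^{-1}\|\le8T. \tag{12}$$

*Step 3: the likelihood ratio.* Fix a regular transcript and a point $\theta$ satisfying (12). Define a linear map $\mathcal N$ on $\mathbb R^{mn}$ by

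$$\mathcal Nw=\Big(\sum_\ell\sqrt{\theta_\ell}\,Z_\ell X_\ell^Tv_\ell,\ \ \sqrt{\theta_1}\,\Xi_1Y^Tu,\ \dots,\ \sqrt{\theta_k}\,\Xi_kY^Tu\Big).$$

In $\Delta$, replace $\xi,\zeta$ by $\hat\xi,\hat\zeta$, and replace the two squared norms by $n$. The result is $\hat\Delta(w)=w^T\mathcal Nw-\frac12\|\mathcal Nw\|^2$.

A Schur complement shows that $\det(I-\mathcal N)=\det(I-L(\theta))=1$. Multiplying the standard Gaussian density by $\exp\hat\Delta$ therefore gives a probability density, namely that of $w=(I-\mathcal N)^{-1}w^0$ with $w^0$ standard Gaussian. The likelihood ratio is the mean of $\exp(\Delta-\hat\Delta)$ under this new law.

Let $\mathcal E\subseteq\mathbb R^{mn}$ be spanned by the $y$'s and $\zeta$'s placed in the $u$-block, and by the $x_{j\ell}$ and $\xi_{j\ell}$ placed in the $v_\ell$-block. Its dimension is $O(T)$. With probability $1-o(1)$, the projection of $w^0$ onto $\mathcal E$ has norm at most $T$, and every block of $w^0$ has squared norm $n(1+O(n^{-1/3}))$. Assume that this happens.

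Eliminating the $v_\ell$ from $w=w^0+\mathcal Nw$ gives

$$(I-L(\theta))Y^Tu=Y^Tu^0+\sum_\ell\sqrt{\theta_\ell}\,Y^TZ_\ell X_\ell^Tv_\ell^0 .$$

By (12), $\|Y^Tu\|=O(T^2)$. Substituting back gives the same bound for each $X_\ell^Tv_\ell$, for $\mathcal Nw$, and for the projection of $w$ onto $\mathcal E$. Since $w-w^0\in\mathcal E$, the squared norms in $\Delta$ equal $n(1+O(n^{-1/3}))$.

The differences $\xi-\hat\xi$ and $\zeta-\hat\zeta$ also lie in $\mathcal E$. So each of the $O(T)$ terms of $\Delta-\hat\Delta$ is $O(T^4n^{-1/3})$, and their sum is $o(1)$. The likelihood ratio is therefore at least $1-o(1)$.

*Step 4: averaging.* We have shown that

$$\mathbb P_\theta(\mathcal A)\ge(1-o(1))\,\mathbb P_0\big(\mathcal A\text{ occurs, the transcript is regular, and (12) holds}\big).$$

Averaging over $\theta$ and using Step 2 gives (10). $\square$

### 4.2 The Subspace Dimension and Exact Solution

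Example 1 yields two further bounds. The first shows that the dimension of $\mathcal V$ is optimal up to a factor $\epsilon^{-1/2}$ and logarithms.

**Proposition 1.** *Fix $m\ge2$. For all sufficiently small $\epsilon$ there is an instance with $\|G\|\le1$, $g=0$, $p=0$, and $N=O(\epsilon^{-(m-1)/2})$ for which every subspace with the property in Theorem 2(ii) has dimension $\Omega(\epsilon^{-(m-1)/2})$.*

*Proof.* Let $\tau^1,\dots,\tau^n$ be a grid of mesh $C'\sqrt\epsilon$ in $[1,2]^{m-1}$, and let $D_\ell=\operatorname{diag}(\tau^1_\ell,\dots,\tau^n_\ell)$. Let $q$ be $\sum_{\ell<m}\varphi_{D_\ell}(x_\ell,t_\ell,y,s)$, scaled by a constant so that $\|G\|\le1$. For each $j$, the function $q$ vanishes at a point of $\mathcal Q$ with heights $s=1$ and $t=\tau^j$.

The subspace must then contain a point of $\mathcal Q$ with these heights at which every term of $q$ is $O(\epsilon)$. At that point,

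$$\|x_\ell-t_\ell y\|^2\le2t_\ell(t_\ell-x_\ell^Ty)=O(\epsilon),\qquad t_\ell(1-\|y\|)\le t_\ell-x_\ell^Ty=O(\epsilon).$$

Consequently $\sum_iy_i^2\|\tau^i-\tau^j\|^2=\sum_\ell\|(D_\ell-t_\ell I)y\|^2=O(\epsilon)$. For large $C'$ this forces $y_j^2\ge\|y\|^2/2>0$.

Consider the orthogonal projector onto the space of $y$-components of the subspace. All $n$ of its diagonal entries are at least $1/2$, so its rank is at least $n/2$. $\square$

The second bound shows that exact solution requires an exponent linear in $m$, as in [12], even when the active set is known. It uses the list-splitting idea of [19]. A related parameterized result for polyhedral cones appears in [3].

**Proposition 2.** *Assume the exponential time hypothesis. There is $c>0$ such that, for all sufficiently large even $m$, no algorithm decides in time $O(S^{cm})$ whether a rational instance of (1) with $m$ cones has a feasible point of value at most a given threshold. Here $S$ is the bit size of the input. This remains true under the promise that at every such point each block is a nonzero boundary point of its cone.*

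*Proof.* The sparsification lemma [14] and the textbook reduction from 3-SAT give $c'>0$ such that subset sum with $\nu$ positive integers of $O(\nu)$ bits cannot be solved in time $O(2^{c'\nu})$. Take such an instance with target $b\ge0$, and let $b_0$ be one more than the sum of all items.

Split the items evenly into $k=m/2$ groups. Let the diagonal of $D_i$ list the subset sums of group $i$, each increased by $b_0$. Consider

$$\sum_{i=1}^k\big[\varphi_{D_i}(x_i,t_i,y_i,s_i)+(s_i-1)^2\big]+\Big(\sum_{i=1}^kt_i-kb_0-b\Big)^2,$$

whose constant term can be moved into the threshold. This function is nonnegative on $\mathcal Q$.

By Example 1, at a zero each $t_i$ is either $0$ or an entry of $D_i$. The choice of $b_0$ excludes $0$. So the promise holds, and a zero exists exactly when the subset-sum instance is solvable.

The size and construction time are $2^{4\nu/m}\mathrm{poly}(\nu)$. Any $c<c'/4$ therefore works for $m>4/c'$. $\square$

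## 5 Conclusions

For a fixed number of second-order cones, the normalized nonconvex problem (2) can be solved globally to any fixed accuracy in nearly linear time, by a randomized method in exact arithmetic. For $m\ge2$ and sufficiently large dimension polynomial in $1/\epsilon$, the number of Hessian-vector products required lies between $\epsilon^{-m/4}$ and $\epsilon^{-m/2}$, up to logarithmic factors. We have not determined the exact exponent.

Two other questions remain. The second phase costs $K^{O(m)}$ operations, and we do not know whether $K^{O(1)}$ is possible. We have also neither implemented the method nor analyzed its rounding errors. A practical version would need a stable replacement for the recurrence in Algorithm 1.

## A Optimal Values of the Random Instances

Here we prove Lemma 4. With probability $1-o(1)$ we have $\|W_\ell\|\le2+\sqrt{\theta_\ell}+o(1)\le4$ for all $\ell$, where $\theta=0$ under $\mathbb P_0$. The Hessian of $q_W$ splits into a block for the heights, of norm $1+\sqrt k$, and a block of norm at most $4\sqrt k$. Hence $\|G\|\le1$.

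**The law $\mathbb P_0$.** Stack the $W_\ell$ into $W$ and the $x_\ell$ into $x$. For unit vectors $x$ and $y$, compare the Gaussian processes

$$\sqrt n\,x^TWy-\sqrt n\sum_\ell\|x_\ell\|\qquad\text{and}\qquad h_0^Ty+\sum_\ell h_\ell^Tx_\ell-\sqrt n\sum_\ell\|x_\ell\|,$$

where $h_0,\dots,h_k$ are independent standard Gaussian vectors. The means agree. The first process has smaller increments, because $\|xy^T-x'y'^T\|_{\mathrm F}^2\le\|x-x'\|^2+\|y-y'\|^2$.

By the Sudakov–Fernique inequality [1, Theorem 2.2.3], the expected maximum of the first process is at most that of the second. The latter is at most $\sqrt n+\sqrt{2k}$, since $\mathbb E(\|h_\ell\|-\sqrt n)^2\le2$. The first maximum is $1$-Lipschitz in $\sqrt n\,W$. Gaussian concentration and homogeneity now give, with probability $1-o(1)$,

$$x^TWy\le\|y\|\Big(\sum_\ell\|x_\ell\|+(1+n^{-1/3})\|x\|\Big)\qquad\text{for all }x,y .$$

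On $\mathcal Q$ this yields $q_W(z)\ge\frac12(s-\|t\|)^2-n^{-1/3}s\|t\|\ge-n^{-1/3}\|z\|^2$. Finally, $n^{-1/3}=o(\epsilon)$.

**The law $\mathbb P_\theta$.** We use a bidiagonalization started at the spike. Condition on $u$ and let $y_1=u/\|u\|$. Then $W_\ell y_1$ has independent centered Gaussian entries of variance $(1+\theta_\ell\|u\|^2/n)/n$. The restriction of $W_\ell$ to $u^\perp$ is independent of it and is distributed as under $\mathbb P_0$.

Let $\omega=\theta/\|\theta\|$ and $J=\lceil12/\delta\rceil$. Put $\alpha_{1\ell}=\sqrt{1+\theta_\ell}$ and $\alpha_{j\ell}=1$ for $j\ge2$. Let $\kappa_j=(\sum_\ell\omega_\ell^2\alpha_{j\ell}^2)^{1/2}$, so that $\kappa_1^2\le3$ and $\kappa_j=1$ for $j\ge2$.

In the notation of (11), define successively for $j=1,\dots,J$

$$x_{j\ell}=\frac{\xi_{j\ell}}{\|\xi_{j\ell}\|},\qquad\zeta_j=\sum_\ell\omega_\ell\alpha_{j\ell}\zeta_{j\ell},\qquad y_{j+1}=\frac{\zeta_j}{\|\zeta_j\|}.$$

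Given the past, each of $\xi_{j\ell}$ and $\zeta_j$ is an isotropic Gaussian vector in a space of dimension $n-O(J)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\|\xi_{j\ell}\|=\alpha_{j\ell}+O(n^{-1/3})$ and $\|\zeta_j\|=\kappa_j+O(n^{-1/3})$ for all $j$ and $\ell$.

Let $b_1=1$ and $b_j=\kappa_1(J+1-j)/J$ for $2\le j\le J+1$. Then $\kappa_jb_j-b_{j+1}=\kappa_1/J$ for every $j\le J$. Define $z\in\mathcal Q$ by

$$y=\sum_{j\le J}b_jy_j,\qquad x_\ell=\omega_\ell\sum_{j\le J}b_j\alpha_{j\ell}x_{j\ell},\qquad s=\|y\|,\qquad t_\ell=\|x_\ell\|.$$

By construction, $\sum_\ell\omega_\ell\alpha_{j\ell}\,x_{j\ell}^TW_\ell y_i$ vanishes unless $i\in\{j,j+1\}$. Since $Jn^{-1/3}=o(\delta)$, we get

$$\sum_\ell x_\ell^TW_\ell y=\sum_{j\le J}\Big(b_j^2\sum_\ell\omega_\ell\alpha_{j\ell}^2+\kappa_jb_jb_{j+1}\Big)+o(\delta).$$

Now use $2st_\ell\le\omega_\ell s^2+t_\ell^2/\omega_\ell$ and $b_{J+1}=0$. For small $\epsilon$,

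$$\begin{aligned}2q_W(z)&\le\sum_{j\le J}b_j^2\sum_\ell\omega_\ell(1-\alpha_{j\ell}^2)+b_1^2+\sum_{j\le J}(\kappa_jb_j-b_{j+1})^2+o(\delta)\\&\le-\sqrt{1+\delta}+1+3/J+o(\delta)\ \le\ -\delta/5 .\end{aligned}$$

Also $\|z\|^2=2\sum_{j\le J}b_j^2(1+\kappa_j^2)\le12J$. Hence $q_W(z)/\|z\|^2\le-\delta^2/1500$, and the value of (2) is at most $-\delta^2/(6000\sqrt m)=-3\epsilon$. $\square$
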